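# Learning Recourse Menus with a Cost Tolerance: Sharp Rates and a Jump at the Morse–Sard Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The set of all minimum-cost recourse actions admits no uniformly consistent estimator, even where the minimum cost is learnable at the rate $r_n=(\log n/n)^{\beta/(2\beta+d)}$. We determine how far a cost tolerance repairs this. The model is that of Anonymous (2027): $\beta$-Hölder binary regression in dimension $d$, with $\beta,d\ge2$, Euclidean cost, known convex actions, and regular design and boundary geometry. No uniqueness or growth condition is imposed.

A small tolerance that is prescribed, or continuous in the query, leaves the minimax Hausdorff risk bounded away from zero. Selecting it from the data for each query, under a small cap $T$, permits consistency exactly when $T/r_n\to\infty$. For polytopal actions and $\beta\ne d-1$, we find the risk up to constants, jointly in $n$ and $T$. For polytopal actions and a small fixed cap, it is $r_n$ when $\beta\ge d-1$ and $r_n^{1/(d-1)}$ when $\beta<d-1$. For worst-case convex actions and $\beta\ge d-1$, it is $r_n$ when $d\le4$ and $r_n^{1/(d-2)}$ when $d\ge5$. The upper bounds hold for all class constants. The lower bounds use a fixed query ball and suitable fixed constants.

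## 1 Introduction

Algorithmic recourse tells a rejected applicant which changes would produce a favorable prediction. A menu of inexpensive changes lets the applicant apply preferences that the provider does not know. When the decision score is learned, that menu is a statistical estimate.

Anonymous (2027) showed that this estimate is fragile. On a regular class of populations, the minimum cost is learnable at the rate $r_n$, while the set of minimizers has nonvanishing minimax risk. Their positive result for actions has rate $r_n^{1/2}$ and requires a unique minimizer with quadratic growth. They propose menus with an explicit cost tolerance as a direction for further work.

We study that proposal on their class, through three questions. **First**, does a tolerance remove the obstruction? A prescribed tolerance does not, because a distant action can lie exactly at the edge of the budget. The learner must be allowed to choose the tolerance. **Second**, how much accuracy does a given range of tolerances buy? One selection rule attains the optimal trade-off for polytopal actions when $\beta\ne d-1$. **Third**, can a whole menu be learned as quickly as its minimum cost? For polytopal actions and a small fixed cap, this is possible exactly when $\beta\ge d-1$.

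The last threshold comes from the Morse–Sard theorem. Menus are unstable only near critical values of the cost on the decision boundary, which has dimension $d-1$. With enough smoothness, the learner can avoid those values. With less, every permitted budget can be critical.

**Contributions.**

- *An obstruction and a selection rule.* Prescribed and query-continuous tolerances fail. A querywise rule succeeds and supplies an observable error certificate (Theorem 1 and Proposition 2).
- *A sharp tolerance–accuracy trade-off.* For polytopes and $\beta\ne d-1$, the bounds match in sample size and cap, including logarithms (Theorem 3).
- *A classification for small fixed caps.* We obtain the rates for all $\beta,d\ge2$, for polytopes and for worst-case convex actions. The slow rate for $\beta<d-1$ persists when the tolerance is chosen in hindsight (Theorems 4 and 5).

## 2 Related Work

**Menus of recourse actions.** Mothilal et al. (2020) motivate diverse counterfactuals, and Leofante & Potyka (2024) use sets of nearly optimal ones to gain robustness to input changes. The closest work is Anonymous (2027). We use its model, score estimator and feasible-set bound. It gives no rates for menus with a tolerance, and we know of none elsewhere.

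**Level sets and approximate minimizers.** Hausdorff rates for level sets assume regularity at the chosen level (Tsybakov, 1997; Singh et al., 2009). Here the score is regular at zero, but the cost need not be regular at any budget. Approximate minimizers of convex problems are Lipschitz stable (Attouch & Wets, 1993), whereas our feasible sets are nonconvex. Vanishing slack gives pointwise consistent estimates of argmin sets (Chernozhukov et al., 2007). Stability-based tuning appears in density clustering (Rinaldo et al., 2012). Hiding one bump among many is a standard way to bound the risk of estimating an extreme value; see Akhavan et al. (2022) for that problem.

**Critical values.** Using Sard's theorem to obtain regularity at almost every constraint level is classical (Spingarn & Rockafellar, 1979). We use the quantitative method of Yomdin (1983), the endpoint theorem of Bates (1993), and the penalization idea of Ekeland (1974). Our hard scores adapt Grinberg's (1985) Cantor-sum version of Whitney's (1935) counterexample. The exception for $d\le4$ parallels the planar Morse–Sard theorem for differences of convex functions (Pavlica & Zajíček, 2006).

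## 3 Statistical Formulation

**Data and population targets.** Let $\mathcal X=[0,1]^d$, $d\ge2$ and $\beta\ge2$. We observe $n$ independent pairs with $\Pr(Y=1\mid X=z)=1/2+g(z)$. For a known convex template $K$ and a query $x$ in a fixed compact set $Q$, put

$$A(x)=(x+K)\cap\mathcal X,\qquad \mathcal C(x)=A(x)\cap\{g\ge0\},\qquad \rho(x)=\operatorname{dist}(x,\mathcal C(x)).$$

The *menu with tolerance* $\eta\ge0$ is

$$\Pi^\eta(x)=\{z\in\mathcal C(x):|z-x|\le\rho(x)+\eta\}.$$

Let $\Theta$ be the class $\Theta_{\rm val}(\beta;Q)$ of Anonymous (2027), restated in Appendix A. Its members consist of a template, a design and a score. Write $\Theta_K$ for the members with template $K$. Full actions and boxes are polytopal templates.

**What constitutes recovery?** A procedure receives the sample, $Q$, $K$ and a cap $T$. For each query it announces a tolerance $\widehat\eta(x)\in[0,T]$ and a nonempty compact set $\widehat\Pi(x)$. With $d_H$ denoting Hausdorff distance, the minimax risk is

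$$\mathcal R_n(T;\Theta)=\inf_{\widehat\eta,\widehat\Pi}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sup_{x\in Q}d_H\big(\widehat\Pi(x),\Pi^{\widehat\eta(x)}(x)\big).\tag{3.1}$$

The infimum is over measurable procedures with measurable losses. Taking $T=0$ gives exact-menu recovery.

**Conventions.** All bounds are for sufficiently large $n$.

- Upper bounds hold for every $Q$, all class constants, and $0<T\le1$.
- Lower bounds hold for a fixed small ball $Q$, suitable class constants, and $0<T\le T_0$. These choices and $T_0>0$ depend only on $d$, $\beta$ and, when it is fixed, $K$.
- The symbol $\asymp$ asserts both bounds. Implicit constants do not depend on $n$, and depend on $T$ only when $T$ is declared fixed.

**Theorem 1 (Prescribed and continuous tolerances fail).** *Fix any convex template $K$. Suppose $\widehat\eta:Q\to[0,T_0]$ either does not depend on the sample, or is continuous for every sample. Then the worst-case risk on $\Theta_K$ is at least a positive constant, independent of $n$ and of the procedure.*

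In particular, a tolerance shared by all queries fails even when it is tuned on the data. The proof is in Appendix D.1.

## 4 Learning a Menu with a Selected Tolerance

### 4.1 From feasible-set accuracy to menu accuracy

The fitted score of Appendix A.2 gives feasible sets with

$$\sup_{x\in Q}d_H(\widehat{\mathcal C}(x),\mathcal C(x))\le\varepsilon_n:=C_1r_n\tag{4.1}$$

with probability at least $1-n^{-2}$. Suppress $x$, and define the sensitivity of a menu by

$$W(\eta,w)=d_H(\Pi^{\eta+w},\Pi^{\eta-w}),\qquad \eta\ge w.$$

Let $\widehat\Pi^\eta$ and $\widehat W$ be the fitted counterparts. The rule selects the least sensitive fitted menu:

$$\widehat\eta=\min\operatorname*{argmin}_{\eta\in\varepsilon_n\mathbb Z\cap[4\varepsilon_n,T]}\widehat W(\eta,2\varepsilon_n),\qquad \widehat\Pi=\widehat\Pi^{\widehat\eta}.\tag{4.2}$$

If the grid or the fitted feasible set is empty, it returns $(0,\{x\})$.

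**Proposition 2 (An observable certificate).** *On the event (4.1), for every query and every $\eta\ge4\varepsilon_n$,*

$$d_H(\widehat\Pi^\eta,\Pi^\eta)\le\varepsilon_n+\widehat W(\eta,2\varepsilon_n)\le3\varepsilon_n+W(\eta,4\varepsilon_n).$$

Rule (4.2) attains every upper bound below.

### 4.2 The sharp trade-off

**Theorem 3 (Tolerance against accuracy).**

*(i) For every convex template $K$,*

$$\min\{1,r_n/T\}\lesssim\mathcal R_n(T;\Theta_K)\le\mathcal R_n(T;\Theta)\lesssim\min\{1,(r_n/T)^{1/(d-1)}\}.$$

*Thus caps $T_n\le T_0$ permit uniform consistency exactly when $T_n/r_n\to\infty$.*

*(ii) If $\beta<d-1$, then for every convex template $K$,*

$$\mathcal R_n(T;\Theta_K)\asymp\min\{1,(r_n/T)^{1/(d-1)}\}.$$

*(iii) If $\beta>d-1$ and $K$ is a polytope, then*

$$\mathcal R_n(T;\Theta_K)\asymp\min\Big\{1,\ (r_n/T)^{1/(d-1)},\ r_nT^{-\frac{\beta-1}{\beta-d+1}}\Big\}.$$

*This lower bound also holds for every convex template.*

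**Proof idea.** Each unstable budget produces a nearly critical point on the decision boundary. Packing these points gives $(r_n/T)^{1/(d-1)}$. Bounding the measure of their costs gives the last term in (iii). For the lower bound, we place a nearly flat boundary patch at every permitted budget and hide a bump elsewhere. The bump changes the minimum cost, so it shifts every budget at once.

## 5 Recovering Menus at the Cost Rate

**Theorem 4 (Rates for a fixed cap).** *Fix $T\in(0,T_0]$. For every polytope $K$,*

$$\mathcal R_n(T;\Theta_K)\asymp\begin{cases}r_n^{1/(d-1)},&\beta<d-1,\\ r_n,&\beta\ge d-1.\end{cases}$$

*In the worst case over known convex templates,*

$$\mathcal R_n(T;\Theta)\asymp\begin{cases}r_n^{1/(d-1)},&\beta<d-1,\\ r_n,&\beta\ge d-1,\ d\le4,\\ r_n^{1/(d-2)},&\beta\ge d-1,\ d\ge5.\end{cases}$$

**What the classification means.** The exponent is discontinuous in the smoothness. For $d=4$, the power of $\log n/n$ tends to $1/10$ as $\beta\uparrow3$ and equals $3/10$ at $\beta=3$. This comparison concerns small caps, and our $T_0$ shrinks as $\beta\uparrow d-1$. From dimension five, the boundary of the action set can make every budget unstable, however smooth the score is. The template in that construction depends on $n$, although its class constants do not.

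The slow rate below the threshold remains when the learner need not name a tolerance.

**Theorem 5 (Hindsight does not help).** *Let $\beta<d-1$, fix $T\in(0,T_0]$, and fix any convex template $K$. At the center $x_0$ of $Q$,*

$$\inf_{\widehat\Pi}\sup_{\theta\in\Theta_K}\mathbb E_\theta\inf_{0\le\eta\le T}d_H\big(\widehat\Pi,\Pi^\eta(x_0)\big)\asymp r_n^{1/(d-1)}.$$

**Proof idea.** We create many separated patches whose consecutive costs cannot be ordered from the data. Every true menu meets exactly the patches in an initial segment of that order. Wherever an estimate cuts the list, the two patches at the cut are reversed with constant probability.

## 6 Conclusion

A selected tolerance makes complete menus learnable without uniqueness or growth assumptions. For polytopal actions and a small fixed cap, they are as easy to learn as the minimum cost precisely when $\beta\ge d-1$.

We have not determined the exact dependence on a shrinking cap at $\beta=d-1$, or for general convex templates when $\beta>d-1$. Rule (4.2) uses known class constants, and we make no claim about its computational cost.

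## Appendix A. Population Assumptions and Cited Results

Throughout the appendices, $m=d-1$ and balls are closed. The norm $\|\cdot\|_\beta$ controls derivatives through order $\lceil\beta\rceil-1$ and the Hölder seminorm of the highest ones. For integer $\beta$, it is the $C^{\beta-1,1}$ norm.

### A.1 The class

Members of $\Theta$ satisfy the following for all $x\in Q$, with common positive constants.

**(A1)** The design density lies in $[p_-,p_+]$, $|g|\le1/2-q$, and $\|g\|_\beta\le L$.

**(A2)** $K$ is compact and convex, $B(0,r_K)\subset K\subset B(0,R_K)$, and $Q\subset[s_Q,1-s_Q]^d$. Also $g(x)\le-m_Q$, $\underline\rho\le\rho(x)\le\overline\rho<\sqrt d$, and $\max_{A(x)}g\ge\kappa_{\rm feas}$.

**(A3)** On $V=\bigcup_xA(x)$, the zero set $B_g$ is a compact $C^1$ hypersurface with favorable unit normal $n_g$ and an injective normal tube of radius $r_0$. The normal derivative in the tube lies in $[a,b]$. On $V$ outside the half-radius tube, $|g|\ge\gamma_0$.

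**(A4)** If $y\in B_g$ is within $r_{\rm cov}$ of $A(x)$, then $\operatorname{dist}(y,B_g\cap A(x))\le\kappa_{\rm cov}\operatorname{dist}(y,A(x))$. Each $y\in B_g\cap A(x)$ has a unit vector $v_y$ with $y+[0,s_A]v_y\subset A(x)$ and $\langle n_g(y),v_y\rangle\ge\tau$.

Consequently $\nabla g$ is $L_1$-Lipschitz for a common $L_1>0$, and $B(x,r_*)\subset A(x)$ with $r_*=\min\{r_K,s_Q\}$. At each zero $y\in A(x)$,

$$|\nabla g(y)|\ge a,\qquad y+s_Av_y\in A(x),\qquad\langle\nabla g(y),v_y\rangle\ge a\tau.\tag{A.1}$$

### A.2 Results used without proof

**Score estimation and transfer** (Anonymous, 2027, Proposition C.8 and Theorem 2). Uniformly on $\Theta$, a continuous local-polynomial estimator has sup-norm error $O(r_n)$ with probability at least $1-n^{-2}$. Every continuous $\widetilde g$ sufficiently close to $g$ has nonempty feasible sets within Hausdorff distance $C\|\widetilde g-g\|_\infty$ of $\mathcal C(x)$, for all $x\in Q$.

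We round the estimator to a finite $r_n$-net of the Hölder ball. This preserves (4.1) and makes rule (4.2) finite-valued, so its losses are measurable.

**Near-critical values** (Yomdin, 1983; Yomdin & Comte, 2004, Chapter 1). For a real polynomial $P$, the set $\{P(t):|t|\le r,\ |\nabla P(t)|\le\gamma\}$ is covered by $N$ intervals of length $\gamma r$. Here $N$ depends only on the degree and the number of variables.

**Critical values** (Bates, 1993). A real $C^{k-1,1}$ function on an open subset of $\mathbb R^k$, $k\ge2$, has a Lebesgue-null set of critical values. For $k=1$, the classical theorem requires only $C^1$.

**Whitney extension** (Stein, 1970, Chapter VI). Hölder functions on the cube extend to $\mathbb R^d$ with the same smoothness. If $S\subset\mathbb R^2$ is compact and $|\phi(p)-\phi(p')|\le C|p-p'|^2$ on $S$, then $\phi$ has a $C^{1,1}$ extension whose gradient vanishes on $S$.

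## Appendix B. Upper Bounds

Fix a mechanism and a query. Write $f(z)=|z-x|$ and $Z=A\cap\{g=0\}$.

### B.1 Reduction to one stable tolerance

*Proof of Proposition 2.* By (4.1), $|\widehat\rho-\rho|\le\varepsilon_n$. Hence each point of $\Pi^t$ is within $\varepsilon_n$ of $\widehat\Pi^{t+2\varepsilon_n}$, and the same holds with the two families exchanged. Move to a nearest point along each of the chains

$$\Pi^\eta\to\widehat\Pi^{\eta+2\varepsilon_n}\to\widehat\Pi^\eta,\qquad \widehat\Pi^\eta\to\widehat\Pi^{\eta-2\varepsilon_n}\to\Pi^\eta.$$

Each has total length at most $\varepsilon_n+\widehat W(\eta,2\varepsilon_n)$. The chain

$$\widehat\Pi^{\eta+2\varepsilon_n}\to\Pi^{\eta+4\varepsilon_n}\to\Pi^{\eta-4\varepsilon_n}\to\widehat\Pi^{\eta-2\varepsilon_n}$$

gives the second inequality. ∎

Put $w=5\varepsilon_n$. Any $\eta\in[w,T]$ rounds down to a grid point $\eta'$ with $W(\eta',4\varepsilon_n)\le W(\eta,w)$. Rule (4.2) therefore has risk at most

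$$w+\sup_{\theta,x}\ \inf_{w\le\eta\le T}W(\eta,w)+\sqrt d\,n^{-2}.\tag{B.1}$$

We may assume $T\ge2w$. Otherwise the rates in Theorem 3 are of constant order and the bound $\sqrt d$ suffices.

### B.2 Instability produces nearly critical points

Let $N_A(y)$ be the outer normal cone. For $0\le\gamma<1$, call $y\in Z$ *$\gamma$-critical* if

$$|\nabla f(y)-\lambda\nabla g(y)+\nu|\le\gamma\quad\text{for some }\lambda\ge0,\ \nu\in N_A(y).\tag{B.2}$$

Taking the inner product with $v_y$ shows that $\lambda\le\lambda_*:=2/(a\tau)$.

**Lemma B.1.** *Let $0<\gamma<1$.*

*(a) Suppose $\eta\ge w$ and $z\in\Pi^{\eta+w}$ is farther than $2w/\gamma$ from $\Pi^{\eta-w}$. Then some $\gamma$-critical $y$ satisfies $|y-z|\le2w/\gamma$ and $|f(y)-\rho-\eta|\le w$.*

*(b) Suppose $W(\eta,w)>\delta\ge8w/\gamma$ throughout a closed interval $I\subset[w,T]$. Then there are at least $|I|/(2w)$ points that are $\gamma$-critical and $\delta/2$-separated, with costs within $w$ of $\rho+I$.*

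*Proof.* (a) Let $y$ minimize $f+\gamma|\cdot-z|$ on $\mathcal C\cap B(z,2w/\gamma)$. Then

$$f(y)>\rho+\eta-w,\qquad f(y)+\gamma|y-z|\le f(z)\le\rho+\eta+w.$$

So $y$ is interior to the ball, and $f(y')\ge f(y)-\gamma|y'-y|$ for nearby $y'\in\mathcal C$. If $g(y)>0$, moving toward $x$ contradicts $\gamma<1$. Hence $y\in Z$.

Every $\zeta$ in the convex cone $\mathbb R_+(A-y)$ with $\langle\nabla g(y),\zeta\rangle>0$ is a feasible direction. It therefore satisfies $\langle\nabla f(y),\zeta\rangle+\gamma|\zeta|\ge0$. Adding small multiples of $v_y$ extends this to $\langle\nabla g(y),\zeta\rangle\ge0$. Since $v_y$ is a Slater point, the convex multiplier theorem gives $\lambda\ge0$ with

$$\langle\nabla f(y)-\lambda\nabla g(y),\zeta\rangle+\gamma|\zeta|\ge0$$

on the whole cone. The subdifferential sum rule at $\zeta=0$ gives (B.2).

(b) For $\eta_j=\min I+2jw\in I$, choose $z_j\in\Pi^{\eta_j+w}$ farther than $\delta$ from $\Pi^{\eta_j-w}$. The latter set contains all earlier $z_i$, so the $z_j$ are $\delta$-separated. Part (a) moves each by at most $\delta/4$. ∎

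**Lemma B.2.** *For $0<s\le\sqrt d$, every $s$-separated subset of $Z$ has $O(s^{-m})$ points.*

*Proof.* For $y\in Z$ and $y',y''\in Z\cap B(y,\ell)$, the mean value theorem gives

$$|\langle\nabla g(y),y''-y'\rangle|\le L_1\ell\,|y''-y'|.\tag{B.3}$$

With $\ell=a/(2L_1)$, projection onto $\nabla g(y)^\perp$ shrinks these distances by at most a factor of two. Boundedly many such balls cover $Z$. ∎

*Proof of the upper bounds in Theorem 3(i) and (ii).* Apply Lemma B.1(b) with $\gamma=1/2$ and $I=[w,T]$. If $16w\le\delta<\inf_IW(\cdot,w)$, Lemma B.2 gives $T/w\lesssim\delta^{-m}$. Thus

$$\inf_{w\le\eta\le T}W(\eta,w)\lesssim(w/T)^{1/m}.\tag{B.4}$$

Substitute this into (B.1). ∎

### B.3 Polytopal actions

**Lemma B.3.** *Let $K$ be a polytope and $0<s\le1/2$. The costs of all $s^{\beta-1}$-critical points are covered by $O(s^{-m})$ intervals of length $s^\beta$.*

*Proof.* The polytope $A$ has boundedly many faces, counting $A$ itself. Fix a face $\Gamma$ with direction space $E_\Gamma$. By Lemma B.2, $O(s^{-m})$ balls $B(y_0,s)$ with $y_0\in Z\cap\Gamma$ cover $Z\cap\Gamma$.

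On one such ball, the Taylor polynomial $p$ of $g$ of degree $\lceil\beta\rceil-1$ satisfies $|g-p|\lesssim s^\beta$ and $|\nabla g-\nabla p|\lesssim s^{\beta-1}$. Define

$$P(t,\mu)=\tfrac12|y_0+st-x|^2-\mu\,p(y_0+st),\qquad(t,\mu)\in E_\Gamma\times\mathbb R.$$

Let $y=y_0+st$, $|t|\le1$, be an $s^{\beta-1}$-critical point in the relative interior of $\Gamma$. Set $\mu=\lambda f(y)\le\lambda_*\sqrt d$. Since $\nu\perp E_\Gamma$ and $g(y)=0$, multiplying (B.2) by $f(y)$ yields

$$|\nabla_tP|\lesssim s^\beta,\qquad|\partial_\mu P|=|p(y)|\lesssim s^\beta,\qquad|P-f(y)^2/2|\lesssim s^\beta.$$

Yomdin's theorem places these values of $f^2$ in boundedly many intervals of length $s^\beta$. The same holds for $f$, because $f\ge\underline\rho$ on $Z$. ∎

*Proof of the upper bound in Theorem 3(iii).* Take $s=cT^{1/(\beta-m)}$ with $c$ small. If $w\le s^\beta$, the $w$-neighborhood of the costs in Lemma B.3 has measure at most $Cs^{\beta-m}\le T/4$. So $\rho+\eta$ avoids it for some $\eta\in[w,T]$. Lemma B.1(a) gives

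$$W(\eta,w)\le2ws^{1-\beta}\lesssim wT^{-(\beta-1)/(\beta-m)}.$$

If $w>s^\beta$, then $(w/T)^{1/m}\lesssim s(w/s^\beta)^{1/m}\le ws^{1-\beta}$, so (B.4) gives the same bound on the infimum. Combine this with (B.1) and (B.4). ∎

### B.4 General convex actions and the endpoint

**Lemma B.4.** *The $1/2$-critical points on $\partial A$ are covered by boundedly many balls with the following property. On the part of $Z\cap\partial A$ in each ball, an orthogonal projection onto a $(d-2)$-dimensional subspace is uniformly bi-Lipschitz.*

*Proof.* Let $y$ be such a point. Testing (B.2) against $x-y$ gives $-\lambda\langle\nabla g(y),x-y\rangle\ge f(y)/2$. Thus $\langle\nabla g(y),x-y\rangle$ is negative, and it is uniformly bounded. By (A.1), some point

$$y^\circ=tx+(1-t)(y+s_Av_y),\qquad c\le t\le1,$$

satisfies $\langle\nabla g(y),y^\circ-y\rangle=0$. Convexity gives $B(y^\circ,r^\circ)\subset A$ with $r^\circ=cr_*$.

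Put $\zeta=(y^\circ-y)/|y^\circ-y|$. Any unit outer normal $\nu'$ at $y'\in\partial A\cap B(y,r^\circ/2)$ satisfies $\langle\nu',y^\circ-y'\rangle\le-r^\circ$. Hence $\langle\nu',\zeta\rangle\le-c'$, where $c'=r^\circ/(2\sqrt d)$.

Order two such boundary points so that $y''-y'=-\sigma\zeta+p$, with $\sigma\ge0$ and $p\perp\zeta$. Then $0\ge\langle\nu',y''-y'\rangle\ge c'\sigma-|p|$, so $|y''-y'|\lesssim|p|$.

If both points also lie in $Z\cap B(y,\ell)$, (B.3) bounds the component along $\nabla g(y)$ by $L_1\ell|y''-y'|/a$. For a small constant $\ell$, the component orthogonal to both $\zeta$ and $\nabla g(y)$ is therefore at least a constant times $|y''-y'|$. A maximal $\ell$-separated set of centers $y$ completes the proof. ∎

**Lemma B.5.** *Let $\beta\ge m$ and fix $T>0$. There are $\gamma\in(0,1/2]$ and $\ell>0$ such that, for every mechanism and query, $(\rho,\rho+T)$ contains a closed interval of length $\ell$ avoiding the costs of all $\gamma$-critical points in $\operatorname{int}A$. If $d\le4$, or on $\Theta_K$ for a polytope $K$, the interval can avoid the costs of all $\gamma$-critical points.*

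*Proof.* Suppose an assertion fails. Take counterexamples with $\gamma_j=\ell_j=1/j$. Along a subsequence, $g_j\to g$ in $C^1$ with $\|g\|_\beta\le L$, $A_j\to A$ in Hausdorff distance, $x_j\to x$, and $\rho_j\to\rho_\infty$.

Let $E$ be the compact set of subsequential limits of the critical points in question. Their multipliers and normal vectors are bounded. So each $y\in E$ satisfies $g(y)=0$, $f(y)\ge\underline\rho$, (A.1), and

$$\nabla f(y)-\lambda\nabla g(y)+\nu=0,\qquad0\le\lambda\le\lambda_*,\quad\nu\in N_A(y).\tag{B.5}$$

It suffices to show that $f(E)$ is null. A nondegenerate closed interval in $(\rho_\infty,\rho_\infty+T)$ then misses the compact set $f(E)$. For large $j$ it also misses the critical costs of the $j$th counterexample, which is a contradiction. Extend $g$ beyond the cube.

*Interior points.* Here $\nu=0$. The points are critical for $f$ on the $m$-dimensional manifold $\{g=0,\nabla g\ne0\}$. Since $\beta\ge\max\{2,m\}$, Bates's theorem applies in implicit-function charts.

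*Polytopes.* Pass to a subsequence along which the affine hulls of the boundedly many faces converge. Each $y\in E$ lies in one of the limits $H$, with $\nu$ orthogonal to $H$. If $g|_H$ has zero gradient at $y$, then (B.5) makes $y$ the projection of $x$ onto $H$. This contributes one value. Otherwise $y$ is critical for $f$ on the regular part of $H\cap\{g=0\}$. That manifold is countable or has dimension between $1$ and $m$, so its critical values are null.

*Dimension at most four.* Points of $E\cap\operatorname{int}A$ have $\nu=0$ and were treated above. For $y,y'\in E$, convexity of $f$, (B.5) and $g(y)=g(y')=0$ give

$$f(y')-f(y)\ge\lambda\langle\nabla g(y),y'-y\rangle-\langle\nu,y'-y\rangle\ge-\lambda_*L_1|y'-y|^2.$$

By symmetry, $|f(y')-f(y)|\lesssim|y'-y|^2$. The proof of Lemma B.4 uses only properties retained in the limit. It covers $E\cap\partial A$ by finitely many compact pieces, each bi-Lipschitz to a subset of $\mathbb R^{d-2}\subset\mathbb R^2$. On each image, the transported function $f$ has a $C^{1,1}$ extension with zero gradient there. Bates's theorem shows that its values on the image form a null set. ∎

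*Proof of the upper bounds in Theorem 4.* The case $\beta<m$ follows from Theorem 3(i). Let $\beta\ge m$, and take $n$ large enough that $w\le\ell/3$.

For polytopes or $d\le4$, let $\rho+\eta$ be the midpoint of the interval in Lemma B.5. Lemma B.1(a) gives $W(\eta,w)\le2w/\gamma$.

For general templates and $d\ge5$, let $\rho+I$ be the middle third of that interval. All points supplied by Lemma B.1(b) then lie on $\partial A$. Whenever $8w/\gamma\le\delta<\inf_IW(\cdot,w)$, Lemma B.4 gives $\ell/w\lesssim\delta^{-(d-2)}$. Hence $\inf_IW(\cdot,w)\lesssim w^{1/(d-2)}$. Apply (B.1) in each case. ∎

## Appendix C. Hard Families

### C.1 Perturbed spheres

Let $x_0$ be the center of the cube, and write $z=x_0+(u,v)$ with $u\in\mathbb R^m$. Fix $0<R\le1/8$ and $Q=B(x_0,R/4)$. Choose a smooth $\varrho$ that equals $|z-x_0|$ outside $B(x_0,R/2)$ and has values in $[0,R/2]$ inside. Use uniform design and the scores

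$$g_\Phi=\kappa(\varrho-R-\Phi),\qquad\kappa=1/(4\sqrt d).$$

**Lemma C.1.** *There is $c_0>0$ such that all smooth $\Phi$ with $\|\Phi\|_\beta\le c_0$ give the favorable set $\{|z-x_0|\ge R+\Phi(z)\}$. They satisfy (A1)–(A4) with common constants in each of these cases:*

*(a) $K$ is a fixed template containing $B(0,4R)$;*

*(b) $K=D\times[-2R,2R]$, where $D$ ranges over compact convex sets with $B(0,R/4)\subset D\subset B(0,R/2)\subset\mathbb R^m$.*

*Proof.* For small $c_0$, we have $|g_\Phi|\le1/4$, and $g_\Phi\le-\kappa R/4$ on $B(x_0,R/2)$. Outside that ball, the radial derivative is at least $\kappa/2$. The zero set is therefore a closed radial graph within $c_0$ of the sphere of radius $R$, and $|g_\Phi|\gtrsim\operatorname{dist}(\cdot,B_g)$.

The Hessians are uniformly bounded, so $|\langle n_g(y),y'-y\rangle|\le C|y'-y|^2$ on $B_g$. If $y+tn_g(y)=y'+t'n_g(y')$, then $|y-y'|^2\le C(|t|+|t'|)|y-y'|^2$. This gives an injective tube of common radius. Shrinking it gives the slope bounds. Thus (A1) and (A3) hold.

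In both cases, $R/2\le\rho(x)\le2R$, and the admissible point $x+(0,2R)$ has score bounded below by a positive constant. This gives (A2).

In (a), $A(x)\supset B(x_0,2R)$. So the distance condition in (A4) is trivial, and the normal direction is feasible for a fixed length.

In (b), the horizontal section of $A(x)$ lies in $|u|\le3R/4$. Over $|u|\le7R/8$, the zero set consists of two uniformly Lipschitz graphs with $|v|\le5R/4$ and $|\partial_vg|\gtrsim1$. To verify the distance condition, project $u$ onto the section and lift it to the same graph. The outward vertical direction serves as $v_y$. ∎

Every given template falls under (a) once $R$ is small. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for $v\le0$ and equals one for $v\ge R/2$.

### C.2 A finite Whitney staircase

For a cube $U$, let $\frac12U$ be the concentric cube with half the side length.

**Lemma C.2.** *Let $k\ge1$ and $J\ge0$ be integers, and let $\sigma\ge2$. Assume $\sigma\ne k$ or $J=0$. Put $s=2^{-J}$ and $N=s^{-k}$. There are disjoint cubes $U_0,\dots,U_{N-1}\subset[0,1]^k$ with side in $[s/2,s]$, and smooth $F_0,F:\mathbb R^k\to[0,2]$, such that:*

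*(a) $\|F_0\|_\sigma+\|F\|_\sigma\lesssim s^{-(\sigma-k)_+}$;*

*(b) $F_0=j/N$ on $U_j$;*

*(c) $F$ is $O(s^{k-1})$-Lipschitz on $U_j$, and takes every value in $[j/N,(j+1)/N]$ on $\frac12U_j$.*

*The constants depend only on $k$ and $\sigma$.*

*Proof.* For $1\le l\le J$, set

$$\omega_l=\begin{cases}c\,2^{-l(k-\sigma)/\sigma},&\sigma<k,\\ c\,2^{-(J-l)(\sigma-k)/\sigma},&\sigma>k,\end{cases}$$

with $c=c(k,\sigma)$ chosen so that $\sum_l\omega_l\le1/2$. Start from $[0,1]$. At step $l$, remove a central gap of length $\omega_l2^{1-l}$ from each interval. The final intervals have length $s(1-\sum_l\omega_l)\in[s/2,s]$.

On the interval with binary address $(b_1,\dots,b_J)$, put $\phi=\sum_lb_l2^{-kl}$. Interpolate across gaps by rescaling a fixed smooth monotone step that is constant near its endpoints. Extend $\phi$ constantly outside $[0,1]$.

The increment across a step-$l$ gap lies in $[0,2^{-kl}]$, and all derivatives vanish outside the gaps. Therefore

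$$\|\phi\|_\sigma\lesssim1+\max_l2^{-kl}(\omega_l2^{-l})^{-\sigma}\lesssim s^{-(\sigma-k)_+}.$$

For $J=0$, simply take $\phi=0$.

Define $F_0(\xi)=\sum_{i=1}^k2^{i-1}\phi(\xi_i)$. On products of final intervals, it takes each $J$-digit base-$2^k$ fraction exactly once. This proves (b).

Finally, put $F=F_0+s^k\sum_I\psi((\xi_1-c_I)/|I|)$. The sum is over final intervals $I$ with centers $c_I$. The smooth function $\psi$ has values in $[0,1]$, support in $[-1/4,1/4]$, and $\psi(0)=1$. The added term has norm $O(s^{k-\sigma})$ and Lipschitz constant $O(s^{k-1})$. This proves (a) and (c). ∎

Below, $\xi(u)=4\sqrt m\,(u_1,\dots,u_k)/R$. Thus $\xi(u)\in[0,1]^k$ implies $|(u_1,\dots,u_k)|\le R/4$.

### C.3 Hidden bumps

Put $h=(\log n/n)^{1/(2\beta+d)}$ and $\varepsilon=c_2h^\beta=c_2r_n$. Fix a smooth $\Psi$ with values in $[0,1]$, support in the unit ball, and $\Psi(0)=1$. *Inserting a bump* at $z_i$ means subtracting $\varepsilon\Psi((z-z_i)/h)$ from $\Phi$. For small $c_2$, any collection with $3h$-separated centers has total Hölder norm at most $c_0/2$.

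Let $P_0$ be the sample law without bumps, and let $\Lambda_i$ be the likelihood ratio for bump $i$. It is a product of $n$ independent factors $1+\Delta$, where $\mathbb E_0[\Delta\mid X]=0$ and $|\Delta|\le\varepsilon\mathbf 1\{|X-z_i|\le h\}$. For every integer $p\ge2$,

$$\mathbb E_0\Lambda_i^p\le(1+C_p\varepsilon^2h^d)^n\le n^{C_pc_2^2}.\tag{C.1}$$

Under $P_0$, given the design, the ratios of disjoint bumps are independent with mean one. The ratio for several disjoint bumps is the product of their ratios.

## Appendix D. Lower Bounds

We use the following testing bound. Suppose that, for every sample and each $i=1,\dots,M$, the losses under $\theta_0$ and $\theta_i$ sum to at least $\delta$. Testing whether the first loss is below $\delta/2$ shows that the maximal risk is at least

$$\frac\delta4\Big(1-\Big\|P_0-M^{-1}\sum_iP_i\Big\|_{\rm TV}\Big).\tag{D.1}$$

### D.1 Prescribed and continuous tolerances

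*Proof of Theorem 1.* We compare $\Phi_0$ with $\Phi_1=\Phi_0+cn^{-1/2}\chi(v)$. The chi-square divergence per observation is $O(c^2/n)$. For small $c$, the sample laws are within $1/2$ in total variation. Lemma C.1(a) applies when $T_0$ and the constant $\alpha>0$ below are small.

For a prescribed value $\eta=\widehat\eta(x_0)$, take $\Phi_0=\eta\chi(v)$. Both minimum costs at $x_0$ equal $R$. The first menu contains $x_0+(0,R+\eta)$, while the second has no point with $v\ge R/2$. Their distance is at least $R/2$.

For a continuous tolerance, take $\Phi_0=\alpha|u|^2$ and $T_0\le\min\{R/2,2\alpha R^2\}$. Put $x_t=x_0-(0,t)$. For every sample, the intermediate value theorem gives $t\in[0,T_0/2]$ with $\widehat\eta(x_t)=2t$.

Both favorable sets lie in $\{|z-x_0|\ge R\}$ and contain $x_0-(0,R)$. Hence both minimum costs at $x_t$ equal $R-t$, and the first menu contains $x_0+(0,R)$.

Under $\Phi_1$, a favorable point with $v\ge R/2$ has $r=|z-x_0|>R+\alpha|u|^2$ and $v\ge r-|u|^2/r\ge R-|u|^2/R$. Thus

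$$|z-x_t|^2=r^2+2tv+t^2>(R+t)^2+2(\alpha R-t/R)|u|^2\ge(R+t)^2.$$

So the second menu again has no point with $v\ge R/2$. In both cases, (D.1) gives risk at least $R/16$. ∎

### D.2 Making every tolerance unstable

We use two families. In each, $G(u)=TF(\xi(u))$, with $F$ from Lemma C.2.

*Staircase in the score.* Take $k=m$, $\sigma=\beta$, the given template $K$, and $\Phi=G(u)\chi(v)$. For a constant $c_1>0$, we have $\|\Phi\|_\beta\le c_0/2$ whenever

$$Ts^{-(\beta-m)_+}\le c_1.\tag{D.2}$$

Choose $c_1$ to work for $F_0$ as well, and require $T_0\le c_1/2$.

*Staircase in the template.* For $d\ge5$, take $k=d-2$ and $\sigma=2<k$. Put

$$\Phi=\alpha(R^2/4-|u|^2)\chi(v),\qquad D=\{u:|u|^2+G(u)/\alpha\le R^2/4\},\qquad K=D\times[-2R,2R].$$

Fix $\alpha>0$ with $\|\Phi\|_\beta\le c_0/2$. Since $0\le G\le2T$ and its Hessian is $O(T)$ uniformly in $s$, a small $T_0$ makes $D$ convex with $B(0,R/4)\subset D\subset B(0,R/2)$. Lemma C.1(b) applies.

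Both families have two properties at $x_0$:

1. On $A(x_0)$, we have $\Phi\ge G(u)\chi(v)$. Also $\Phi=0$ where $v\le0$.
2. Every $\xi\in[0,1]^k$ equals $\xi(u)$ for a feasible point with $v\ge3R/4$ and cost $R+G(u)$.

For property 2 in the second family, choose $u_m$ so that $u\in\partial D$. In both families, $|u|\le R/2$, so the point of radius $R+G(u)$ above $u$ has $v\ge\sqrt3R/2$.

**Lemma D.1.** *Each family gives the minimax lower bound $c\min\{s,\varepsilon s^{1-k}/T\}$.*

*Proof.* Choose $M\asymp h^{-m}$ points $z_i$, $3h$-separated, on the cap

$$|z-x_0|=R-\varepsilon,\qquad|u|\le R/4,\qquad v<0.$$

Alternative $i$ inserts a bump at $z_i$. For large $n$, the score is unchanged on $v\ge0$. By property 1, the minimum cost is $R$ without a bump. Under alternative $i$ it is $R-\varepsilon$, attained at $z_i$.

Fix any $\eta\in[0,T]$. By Lemma C.2(c) and property 2, the null menu $\Pi_0^\eta$ contains a point $z_\eta$ with $G(u)=\eta$, $v\ge3R/4$, and $\xi(u)\in\frac12U_j$ for some $j$.

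Let $\delta=c\min\{s,\varepsilon s^{1-k}/T\}$ with $c$ small. Throughout $B(z_\eta,\delta)$, we have $v\ge R/2$, $\xi(u)\in U_j$, and

$$G(u)\ge\eta-CTs^{k-1}\delta>\eta-\varepsilon.$$

Under any alternative, every feasible point in this ball therefore exceeds the budget $R-\varepsilon+\eta$. Hence $d_H(\Pi_0^\eta,\Pi_i^\eta)\ge\delta$ for all $i$ and all $\eta\in[0,T]$, including a tolerance selected from the data.

By (C.1), the chi-square divergence of the mixture from $P_0$ is at most $n^{C_2c_2^2}/M$. This tends to zero for small $c_2$, uniformly in $s$ and $T$. Apply (D.1). ∎

*Proof of the lower bounds in Theorems 3 and 4.* Use the first family with $s=1$ to obtain Theorem 3(i). This also settles (ii) and (iii) when $T\le\varepsilon$.

Suppose $T>\varepsilon$. If $\beta<m$, take a dyadic $s\asymp(\varepsilon/T)^{1/m}$. Lemma D.1 gives (ii).

If $\beta>m$, take the smallest dyadic $s$ that is at least

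$$\max\{(\varepsilon/T)^{1/m},(T/c_1)^{1/(\beta-m)}\}.$$

Then $s\le1$ and (D.2) holds. The lower bound is of order

$$\varepsilon s^{1-m}/T\asymp\min\{(\varepsilon/T)^{1/m},\varepsilon T^{-(\beta-1)/(\beta-m)}\},$$

which proves (iii).

These bounds cover Theorem 4 except for its last case. There, use the second family with $s\asymp\varepsilon^{1/(d-2)}$. The null and all alternatives share one template, so knowing it does not affect (D.1). ∎

### D.3 A tolerance chosen in hindsight

*Proof of Theorem 5.* The upper bound follows from Theorem 3(i).

**Step 1: a prior on cost orders.** Use Lemma C.2 with $k=m$ and $\sigma=\beta$. Let $s$ be the largest dyadic number with $2Ts^m\le\varepsilon/2$, so $s\asymp r_n^{1/m}$. Put $\Phi=2TF_0(\xi(u))\chi(v)$ and $t_j=2Tj/N$. Define the columns

$$V_j=\{\xi(u)\in U_j,\ v\ge R/2\},\qquad V_j'=\{\xi(u)\in\tfrac12U_j,\ v\ge3R/4\}.$$

For $\delta=cs$ with $c$ small, the $2\delta$-neighborhood of $V_j'$ lies in $V_j$.

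Since $\beta<m$, we have $s/h\to\infty$. In each $V_j'$, place $M\asymp(s/h)^m$ bump supports, with $3h$-separated centers at distance $R+t_j-\varepsilon$ from $x_0$. For large $n$, $N\le n$ and $M\ge n^{a_0}$, where $a_0=(m-\beta)/(4\beta+2d)$.

Independently in each column, insert no bump with probability $1/2$, and otherwise insert one chosen uniformly. All resulting mechanisms belong to $\Theta_K$. The least feasible cost in $V_j$ is

$$b_j=R+t_j-\varepsilon\mathbf 1\{\text{column }j\text{ has a bump}\},$$

and it is attained in $V_j'$. Costs outside the columns are at least $R\ge b_0$. Hence $\rho=\min_jb_j\le R$.

**Step 2: an accurate menu orders two columns.** Let $S=\{j:\operatorname{dist}(\widehat\Pi,V_j')<\delta\}$, which depends only on the estimate. If $d_H(\widehat\Pi,\Pi^\eta)<\delta$ for some $\eta\le T$, then

$$S=\{j:b_j\le\rho+\eta\}.$$

This set is nonempty. It omits $N-1$, because $b_{N-1}\ge R+2T-3\varepsilon/2>R+T$. So success requires $j^*=\max S\le N-2$ and $b_{j^*}<b_{j^*+1}$. The last inequality fails if column $j^*$ has no bump and column $j^*+1$ has one.

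**Step 3: every column remains uncertain.** Let $\bar\Lambda_j$ be the average of the $M$ likelihood ratios in column $j$. The posterior is a product over columns, and the posterior odds of a bump in column $j$ are $\bar\Lambda_j$.

The marginal sample law $\bar P$ has density $\prod_j(1+\bar\Lambda_j)/2$ with respect to $P_0$. Given the design, these factors are independent with mean one under $P_0$. Thus, for an integer $p\ge2$,

$$\bar P\{|\bar\Lambda_j-1|>\tfrac12\}=\mathbb E_0\Big[\tfrac{1+\bar\Lambda_j}2\,\mathbf 1\{|\bar\Lambda_j-1|>\tfrac12\}\Big]\lesssim_p\mathbb E_0|\bar\Lambda_j-1|^p\lesssim_pM^{-p/2}n^{C_pc_2^2}.$$

The last step uses the Marcinkiewicz–Zygmund inequality conditionally on the design, followed by (C.1).

Choose $p\ge6/a_0$, and then $c_2$ with $C_pc_2^2\le1$. By a union bound, all $\bar\Lambda_j$ lie in $[1/2,3/2]$ with $\bar P$-probability $1-O(1/n)$. On this event, having a bump and having none each have posterior probability at least $1/3$ in every column.

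Step 2 then gives posterior failure probability at least $1/9$, whatever $S$ is. For large $n$, the Bayes risk is at least $\delta/18\asymp r_n^{1/(d-1)}$. ∎
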